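# Unused Strategies and Learning in Perturbed Asymmetric Games

Claude

*Autonomous unpublished manuscript*

**Abstract**

Hofbauer and Hopkins showed that an isolated, completely mixed equilibrium of a bimatrix game is stable under all perturbed best response dynamics exactly when the game is rescaled zero sum. We remove the requirement of full support. Suppose that the game is not rescaled zero sum and that each player's incentives depend on the other's action. Then every quasi-strict equilibrium is, for some fixed control costs, the limit of a sequence of unstable perturbed equilibria. If the equilibrium is regular and each player uses at least three strategies, there are costs, given by rational functions, for which the nearby perturbed equilibrium is unique and unstable at every small noise level. For costs of power type, with mistakes of order $\varepsilon^\rho$ at noise level $\varepsilon$, we determine exactly which regular equilibria are always stable for small noise. The answer changes at $\rho=1$ and at $\rho=1/2$. For costs with curvature at least one, we also find the exact noise threshold above which a given game is always globally stable.

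*Journal of Economic Literature* classification numbers: C72, D83.

Keywords: Learning, Perturbed Best Response Dynamics, Partially Mixed Equilibria, Control Costs, Zero Sum Games.

## 1 Introduction

Whether players can learn a mixed equilibrium depends both on the game and on the way they make mistakes. Ellison and Fudenberg (2000) found many $3\times3$ games in which a mixed equilibrium is stable for some perturbed best response dynamic. Hofbauer and Hopkins (2005) asked when it is stable for all of them. They proved that rescaled zero sum games are always globally stable, and that in no other game does an isolated, completely mixed equilibrium pass this test.

Equilibria with unused strategies were left out of that characterisation. For these, Hofbauer and Hopkins proposed a condition, their Assumption A, under which the linearised dynamics approach those of the smaller game played on the support. They verified it for the logit rule and expected it to hold for most perturbations. So and Ma (2025) also treat partially mixed equilibria, again under conditions that make mistakes negligible in comparison with the noise level. Both analyses suggest that only the game on the support should matter.

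This paper shows that, for the full class of dynamics of Hofbauer and Hopkins, it is the whole game that must be zero sum. Even the payoff when two strictly dominated strategies meet can decide stability. We go beyond their theorem in three ways.

First, we extend it to every quasi-strict equilibrium, pure or mixed, isolated or not. Apart from games in which one player's incentives do not depend on the opponent, only in rescaled zero sum games is it impossible to approach such an equilibrium through unstable perturbed equilibria (Theorem 4.3). In this generality the instability is obtained along a sequence of noise levels. For regular equilibria with at least three strategies in each support, we obtain a locally unique perturbed equilibrium that is unstable at all small noise levels (Corollary 5.5). The number three cannot be lowered.

Second, we determine how large mistakes must be for unused strategies to matter (Theorem 5.1). Take a regular equilibrium with at least three strategies in each support, and control costs of power type, under which mistakes have probability of order $\varepsilon^\rho$. Stability for all such costs is equivalent to a zero sum condition on part of the payoff table. This part is the support if $\rho>1$, all rows and columns that meet the support if $1/2<\rho\le1$, and the entire table if $\rho\le1/2$. For smaller supports, only the support matters within this class.

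Third, we give a version of the theorem for noise that does not vanish (Theorem 3.3). Each game has a threshold $\varepsilon^*$, which measures its distance from being rescaled zero sum. Above it, all costs with curvature at least one yield global convergence. Below it, some such costs yield an unstable rest point.

## 2 Perturbed Best Response Dynamics

The two players have $n\ge2$ and $m\ge2$ strategies, and payoff matrices $A$ ($n\times m$) and $B$ ($m\times n$). Their mixed strategies form the simplices $S_n$ and $S_m$, with tangent spaces $X$ and $Y$, the vectors whose coordinates sum to zero. In first order conditions and linearisations, gradients and payoff vectors are projected onto $X$ or $Y$. Define bilinear forms on $X\times Y$ by
$$a(\xi,\eta)=\xi\cdot A\eta,\qquad b(\xi,\eta)=\eta\cdot B\xi .$$
The game is *rescaled zero sum* if $ca+b=0$ for some $c>0$. This is equivalent to the usual definition by linear equivalence (Hofbauer and Sigmund, 1998, pp. 127–129). We call the game *trivial* if $a=0$ or $b=0$.

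A *control cost* is a $C^2$ function $h$ on the interior of a simplex, with $h''$ positive definite on the tangent space and $|h'|\to\infty$ at the boundary. The functions $v=-h$ are the perturbations admitted by Hofbauer and Hopkins. Given costs $h_1,h_2$ and a noise level $\varepsilon>0$, let $p(y)$ and $q(x)$ maximise
$$\pi_1(p,y)=p\cdot Ay-\varepsilon h_1(p),\qquad \pi_2(x,q)=q\cdot Bx-\varepsilon h_2(q).$$
The dynamics are
$$\dot x=p(y)-x,\qquad \dot y=q(x)-y. \tag{1}$$
Their rest points, the *perturbed equilibria*, are the interior solutions of
$$\varepsilon h_1'(x)=Ay,\qquad \varepsilon h_2'(y)=Bx. \tag{2}$$
They exist by Brouwer's theorem, and their limit points as $\varepsilon\to0$ are Nash equilibria.

At a rest point put $P_1=h_1''(x)$, $P_2=h_2''(y)$ and $Q_i=P_i^{-1}$. The linearisation of (1) is
$$\dot\xi=\varepsilon^{-1}Q_1A\eta-\xi,\qquad \dot\eta=\varepsilon^{-1}Q_2B\xi-\eta. \tag{3}$$
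Its eigenvalues other than $-1$ are the numbers $\mu/\varepsilon-1$, $\mu\ne0$, for which
$$A\eta=\mu P_1\xi,\qquad B\xi=\mu P_2\eta \tag{4}$$
has a nonzero complex solution. Equivalently, $\mu^2$ is a nonzero eigenvalue of $Q_1AQ_2B$. The rest point is *linearly stable* if $\operatorname{Re}\mu<\varepsilon$ for all such $\mu$, and *linearly unstable* if $\operatorname{Re}\mu>\varepsilon$ for one of them.

Let $E=(x^*,y^*)$ be a Nash equilibrium with supports $K_1,K_2$. Let $W_1\subset X$ and $W_2\subset Y$ consist of the vectors that vanish outside these supports. The equilibrium is *quasi-strict* if no unused strategy is a best reply. It is *regular* if, in addition, $|K_1|=|K_2|$ and both $a$ and $b$ are nondegenerate on $W_1\times W_2$. This is the same as being quasi-strict and isolated.

Our starting point is the following pair of results of Hofbauer and Hopkins (2005, Theorems 3.2 and 4.3). In a rescaled zero sum game, (1) has a unique, globally asymptotically stable rest point for all costs and all $\varepsilon>0$. Conversely, if $E$ is isolated and interior, and for all costs the associated perturbed equilibrium is stable for arbitrarily small $\varepsilon$, then the game is rescaled zero sum.

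Several constructions use a *barrier* $\chi$. This is a smooth convex function on $(0,\infty)$ which vanishes beyond a prescribed positive number and equals $-\sqrt s$ plus an affine function near zero. To obtain one, multiply $s^{-3/2}/4$ by a cutoff function and integrate twice from the right. Both $\chi(s)$ and $s\chi'(s)$ are bounded, while $\chi'(s)\to-\infty$ as $s\to0$.

## 3 A Threshold for Global Convergence

Define
$$\varepsilon^*=\max_{|\xi|\le1,\ |\eta|\le1}\sqrt{\max\{a(\xi,\eta)\,b(\xi,\eta),\,0\}},$$
and write $\|\cdot\|$ for the operator norm of a bilinear form. We use a lemma of Yuan (1990): if two quadratic forms on $\mathbb R^N$ are nowhere both negative, then some convex combination of them is positive semidefinite.

**Lemma 3.1** *We have*
$$\varepsilon^*=\inf_{c>0}\frac{\|ca+b\|}{2\sqrt c},$$
*and the infimum is attained if the game is not trivial. In particular, $\varepsilon^*=0$ if and only if the game is rescaled zero sum or trivial.*

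Proof: Since $4c\,ab\le(ca+b)^2$, the infimum is at least $\varepsilon^*$. In a trivial game both sides are zero.

Otherwise, note that $\varepsilon^*|\xi|^2-a(\xi,\eta)$ and $\varepsilon^*|\eta|^2-b(\xi,\eta)$ are nowhere both negative. Neither form is positive semidefinite on its own, because $a\ne0$ and $b\ne0$. So both weights in Yuan's lemma are positive, and
$$ca(\xi,\eta)+b(\xi,\eta)\le\varepsilon^*(c|\xi|^2+|\eta|^2)$$
for some $c>0$. Taking $|\xi|=c^{-1/2}$ and $|\eta|=1$ gives $\|ca+b\|\le2\varepsilon^*\sqrt c$. QED

The next lemma is a quantitative form of Lemma 4.2 of Hofbauer and Hopkins.

**Lemma 3.2** *If $0<\mu<\varepsilon^*$, there are symmetric $P_1,P_2\ge I$ for which (4) has a nonzero real solution.*

Proof: Choose unit vectors at which $a>0$, $b>0$ and $ab>\mu^2$. Multiply $\eta$ by a number strictly between $\mu/a$ and $b/\mu$. Then $a(\xi,\eta)>\mu|\xi|^2$ and $b(\xi,\eta)>\mu|\eta|^2$. Thus $u=A\eta/\mu-\xi$ satisfies $u\cdot\xi>0$, and $P_1=I+uu^T/(u\cdot\xi)$ satisfies $\mu P_1\xi=A\eta$. Construct $P_2$ in the same way. QED

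Both lemmas concern only a pair of bilinear forms, so they also apply to restrictions of $a$ and $b$ to subspaces.

Multiplying both costs by a constant has the same effect as changing $\varepsilon$. A statement about a given noise level therefore needs a normalisation, and we take $h_i''\ge I$.

**Theorem 3.3** *Consider any bimatrix game, and control costs with $h_1'',h_2''\ge I$.*

*(i) If $\varepsilon>\varepsilon^*$, then for all such costs (1) has a unique rest point, and it is globally asymptotically stable.*

*(ii) If $0<\varepsilon<\varepsilon^*$, then every interior point of $S_n\times S_m$ is a linearly unstable rest point for some such costs.*

Proof: (i) By Lemma 3.1 there is $c>0$ for which
$$\Omega(\xi,\eta)=ca(\xi,\eta)+b(\xi,\eta)-\varepsilon(c|\xi|^2+|\eta|^2)$$
is negative definite. If $(\xi,\eta)$ is the difference of two rest points, (2) gives $a(\xi,\eta)\ge\varepsilon|\xi|^2$ and $b(\xi,\eta)\ge\varepsilon|\eta|^2$. Hence $\Omega(\xi,\eta)\ge0$, and the rest points coincide.

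We use the Lyapunov function of Hofbauer and Hopkins with weight $c$. Let $V=cV_1+V_2$, where
$$V_1=\pi_1(p(y),y)-\pi_1(x,y),\qquad V_2=\pi_2(x,q(x))-\pi_2(x,y).$$
It is nonnegative and vanishes only at the rest point. By the envelope theorem and the condition $\varepsilon h_1'(p(y))=Ay$,
$$\dot V_1=a(\dot x,\dot y)-\varepsilon\big(h_1'(p(y))-h_1'(x)\big)\cdot\dot x\le a(\dot x,\dot y)-\varepsilon|\dot x|^2 .$$
The corresponding bound for $V_2$ yields $\dot V\le\Omega(\dot x,\dot y)$. The ranges of $p$ and $q$ are compact subsets of the interior, so from time 1 onwards every orbit stays in a compact subset of the interior. Lyapunov's theorem gives the result.

(ii) Let $(\hat x,\hat y)$ be interior. Take $P_1,P_2$ from Lemma 3.2 with $\varepsilon<\mu<\varepsilon^*$, and put
$$h_1(p)=\varepsilon^{-1}p\cdot A\hat y+\tfrac12(p-\hat x)\cdot P_1(p-\hat x)+\sum_i\chi(p_i),$$
where $\chi$ vanishes near every $\hat x_i$. Define $h_2$ likewise. Then (2) and (4) hold at $(\hat x,\hat y)$. QED

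## 4 A Converse Result without Full Support

From now on the costs are held fixed while $\varepsilon$ tends to zero. Some condition on $E$ is needed, because not every Nash equilibrium is a limit of perturbed equilibria. The following one holds for all quasi-strict equilibria, and so for all interior ones.

**Assumption B** Each player either uses all of her strategies at $E$, or has a strategy that is not a best reply at $E$.

Let $T_1=\{\xi\in X:\xi\cdot Ay^*=0\}$ and $T_2=\{\eta\in Y:\eta\cdot Bx^*=0\}$ be the directions in which the players are indifferent. We first construct costs whose perturbed equilibria approach $E$ along a straight line.

**Lemma 4.1** *Let $E$ satisfy Assumption B, and let $G_i$ be symmetric and positive definite on $T_i$. There are smooth control costs and vectors $c_1\in X$, $c_2\in Y$ such that $(x^*+\varepsilon c_1,y^*+\varepsilon c_2)$ is a perturbed equilibrium for all small $\varepsilon$, at which*
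$$Q_i=G_i^{-1}+\varepsilon^2c_ic_i^T .$$
*Here $G_i^{-1}$ is extended by zero on the orthogonal complement of $T_i$, and $c_i=0$ exactly when player $i$ uses all her strategies.*

Proof: If $x^*$ is interior, put $c_1=0$. Otherwise $r(p)=(x^*-p)\cdot Ay^*$ is positive on the interior of $S_n$. In that case put $c_1=(p^\circ-x^*)/r(p^\circ)$, where $p^\circ$ is the barycentre, so that $r(x^*+\varepsilon c_1)=\varepsilon$. Define $c_2$ likewise. By symmetry it is enough to construct $h_1$.

If $x^*$ is interior, then $T_1=X$ and we take
$$h_1(p)=p\cdot Ac_2+\tfrac12(p-x^*)\cdot G_1(p-x^*)+\sum_i\chi(p_i),$$
with $\chi$ vanishing near every $x_i^*$. The claims are immediate.

Otherwise let $J$ be the projection of $X$ onto $T_1$ along $c_1$, and take
$$h_1(p)=p\cdot Ac_2+\tfrac12J(p-x^*)\cdot G_1J(p-x^*)-\log r(p)+\sum_{i\in K_1}\chi(p_i)+\sum_{j\notin K_1}r(p)\,\chi\Big(\frac{p_j}{r(p)}\Big).$$
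All summands are convex, the last ones being perspectives of a convex function. The second and third together have a positive definite Hessian.

To check the boundary condition, let $p$ tend to a boundary point $\bar p$. For each summand $f$, the quantity $f'(p)\cdot(p^\circ-p)\le f(p^\circ)-f(p)$ is bounded above. For one summand it tends to $-\infty$: the logarithm if $r(\bar p)=0$, and otherwise the barrier term of a vanishing coordinate of $\bar p$. Hence $|h_1'(p)|\to\infty$.

At $p=x^*+\varepsilon c_1$, the ratios $p_j/r(p)$ for $j\notin K_1$ are positive constants. So $\chi$ can be chosen to make all barrier terms vanish near these points for small $\varepsilon$. There,
$$h_1'=Ac_2+\varepsilon^{-1}Ay^*,\qquad \xi\cdot h_1''\xi=J\xi\cdot G_1J\xi+\varepsilon^{-2}(\xi\cdot Ay^*)^2 .$$
The first identity is (2). Inverting the second gives $Q_1$. QED

**Lemma 4.2** *Let $h$ be a smooth control cost, $p_0$ an interior point and $P$ symmetric and positive definite. There is a smooth control cost with gradient $h'(p_0)$ and Hessian $P$ at $p_0$, which agrees with $h$ outside an arbitrarily small ball about $p_0$, and whose gradient differs from $h'$ by at most one.*

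Proof: Let $D=P-h''(p_0)$. Let $\vartheta:\mathbb R\to[0,1]$ be smooth, zero on $(-\infty,1]$ and one on $[2,\infty)$. Add to $h$ the function
$$f(p)=\tfrac12\,\vartheta\big(-L^{-1}\log|p-p_0|\big)\,(p-p_0)\cdot D(p-p_0).$$
It is smooth and supported in $|p-p_0|\le e^{-L}$. Uniformly on this ball, $f'=O(e^{-L})$ and $f''=\vartheta D+O(1/L)$. So the new Hessian there is $(1-\vartheta)h''(p_0)+\vartheta P+o(1)$, which is positive definite for large $L$. QED

**Theorem 4.3** *Let $E$ be an equilibrium of a bimatrix game that satisfies Assumption B. The following are equivalent.*

*(a) The game is rescaled zero sum or trivial.*

*(b) For all control costs and all $\varepsilon>0$, (1) has a globally asymptotically stable rest point.*

*(c) For no pair of control costs is $E$ the limit of linearly unstable perturbed equilibria along a sequence $\varepsilon\to0$.*

*If $ab>0$ somewhere on $T_1\times T_2$, then for some costs a smooth branch of perturbed equilibria converges to $E$ and is linearly unstable for all small $\varepsilon$.*

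Proof: For rescaled zero sum games, (b) is the result of Hofbauer and Hopkins quoted in Section 2. If $a=0$, then $p(y)$ is a constant $\bar p$, and $(\bar p,q(\bar p))$ is globally asymptotically stable. The case $b=0$ is symmetric. So (a) implies (b), and clearly (b) implies (c).

Suppose (a) fails. By Lemmas 3.1 and 3.2 there are positive definite $P_1,P_2$ for which (4) has a nonzero solution with some $\mu>0$. Start with costs from Lemma 4.1, and let $\varepsilon=1/t$ for large integers $t$.

If $c_1=0$, use Lemma 4.2 once to make the Hessian at $x^*$ equal to $P_1$. Otherwise use it in disjoint balls about the points $x^*+c_1/t$, with radii tending to zero. These balls accumulate only at the boundary point $x^*$, and the gradient changes by at most one. The result is therefore a control cost. Treat the second player in the same way.

For each large $t$, the point $(x^*+c_1/t,\,y^*+c_2/t)$ is still a perturbed equilibrium. Its linearisation now has the eigenvalue $\mu t-1>0$, so (c) fails.

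For the last assertion, apply Lemma 3.2 on $T_1\times T_2$. It gives $G_1,G_2$ such that $G_1^{-1}AG_2^{-1}B$ has a positive eigenvalue. Along the branch of Lemma 4.1, $Q_1AQ_2B$ converges to this matrix. Hence one of the numbers $\mu$ in (4) has a positive real limit. QED

The same construction can also stabilise an equilibrium.

**Theorem 4.4** *If each player has a strategy that is not a best reply at the equilibrium $E$, then for some control costs a branch of perturbed equilibria converges to $E$ and is linearly stable for all small $\varepsilon$.*

Proof: Add the convex function $C|J(p-x^*)|^2/r(p)$ to $h_1$ in Lemma 4.1, and do likewise for $h_2$. The proof of the boundary condition is unchanged, and so are the gradients along the branch. For small $\varepsilon\le1/C$ we now have
$$\varepsilon\,\xi\cdot P_1\xi\ge C\big(|J\xi|^2+(\xi\cdot Ay^*)^2\big).$$
Thus $\|Q_i/\varepsilon\|=O(1/C)$, and (3) is asymptotically stable when $C$ is large. QED

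In particular, the instability of partially mixed equilibria of partnership games under the logit rule (Hofbauer and Hopkins, 2005, Theorem 4.9) does not extend to all control costs.

## 5 Small versus Large Mistakes

The proof of Theorem 4.3 alters the costs at infinitely many points, and it does not exclude stable perturbed equilibria close to the unstable ones. We now turn to explicit costs for which the perturbed equilibrium near a regular equilibrium is unique.

Fix $\rho>0$. Let $\phi(s)=s^{1-1/\rho}/(1-1/\rho)$, or $\phi(s)=\log s$ if $\rho=1$, so that $\phi'(s)=s^{-1/\rho}$. The class $\mathcal H_\rho$ of *costs of power type* consists of the functions
$$h(p)=w(p)-\sum_jL_j(p)\,\phi(s_j),\qquad s_j=\frac{p_j}{L_j(p)}, \tag{5}$$
where $w$ is smooth on a neighbourhood of the closed simplex, each $L_j$ is affine and positive on the closed simplex, and $h''\ge\kappa I$ for some $\kappa>0$. Harsanyi's (1973) cost $-\sum\log p_j$ belongs to $\mathcal H_1$. Members of $\mathcal H_{1/2}$ have the form $w+\sum L_j^2/p_j$.

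Put $\psi(s)=\phi(s)-s\phi'(s)$, and let $e_j$ denote the unit vectors. Differentiation gives
$$h'=w'-\sum_j\big(\phi'(s_j)e_j+\psi(s_j)L_j'\big),\qquad 
\xi\cdot h''\xi=\xi\cdot w''\xi+\sum_j\frac{\phi'(s_j)}{\rho\,p_j}\,(\xi_j-s_jL_j'\cdot\xi)^2. \tag{6}$$
Moreover,
$$\frac{\psi(s)}{\phi'(s)}=\frac{s}{\rho-1}\quad(\rho\ne1),\qquad \frac{\psi(s)}{\phi'(s)}=s(\log s-1)\quad(\rho=1). \tag{7}$$
This ratio vanishes as $s\to0$. So if $s_j$ is the smallest of the ratios in (5) and $p_i$ is the largest coordinate, then $h'\cdot(e_j-e_i)\sim-\phi'(s_j)$ near the boundary. Thus members of $\mathcal H_\rho$ are control costs.

Throughout this section $E$ is regular, with $|K_1|=|K_2|=k$. Consider three increasingly strong conditions. Each asks that, for some $c>0$, the form $d=ca+b$ vanish

- **(Z0)** on $W_1\times W_2$;
- **(Z1)** on $W_1\times Y$ and on $X\times W_2$;
- **(Z2)** on $X\times Y$.

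After rescaling, (Z0) says that payoffs sum to zero when both players choose within their supports. (Z1) says that they do so when at least one player does. (Z2) says that the whole game is zero sum.

**Theorem 5.1** *Let $E$ be regular with supports of size $k$, and let $\rho>0$. For any $h_1,h_2\in\mathcal H_\rho$, some neighbourhood of $E$ contains exactly one perturbed equilibrium $z_\varepsilon$ for each small $\varepsilon$, and $z_\varepsilon\to E$. Select a condition from the following table.*

| | $\rho>1$ | $1/2<\rho\le1$ | $\rho\le1/2$ |
|---|---|---|---|
| $k\le2$ | (Z0) | (Z0) | (Z0) |
| $k\ge3$ | (Z0) | (Z1) | (Z2) |

*If the condition holds, then for all $h_1,h_2\in\mathcal H_\rho$, $z_\varepsilon$ is linearly stable for all small $\varepsilon$. If it fails, there are $h_1,h_2\in\mathcal H_\rho$, with polynomial $w$, for which $z_\varepsilon$ is linearly unstable for all small $\varepsilon$.*

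The idea behind the instability is as follows. If the support game is zero sum and $k\ge3$, the costs can be chosen so that two modes of oscillation have the same frequency. When $L_j$ is not constant, the probability of mistake $j$ depends on what the player is otherwise doing. The two modes are then coupled through payoffs outside the support. The coupling has order $\varepsilon^\rho$ if it needs a mistake by one player, and order $\varepsilon^{2\rho}$ if it needs mistakes by both. It competes with damping of order $\varepsilon$.

We first fix coordinates. Identify $W_1$ and $W_2$ with $\mathbb R^{k-1}$ through bases in which $a(\omega,\tilde\omega)=\omega\cdot\tilde\omega$. Products and norms of these coordinate vectors are those of $\mathbb R^{k-1}$. A tilde marks objects belonging to player 2.

For $j\notin K_1$, regularity gives a unique $u^j\in X$ that agrees with $e_j$ outside $K_1$ and satisfies $a(u^j,W_2)=0$. Define $\tilde u^l\in Y$ for $l\notin K_2$ similarly, with $a(W_1,\tilde u^l)=0$. Strategies can then be written as
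$$p=x^*+\omega+\sum_{j\notin K_1}p_ju^j,\qquad q=y^*+\tilde\omega+\sum_{l\notin K_2}q_l\tilde u^l .$$
Let $\gamma_j=x^*\cdot Ay^*-(Ay^*)_j>0$ be the loss from mistake $j$. Write
$$h_1=f_1-\sum_{j\notin K_1}L_j\phi(s_j),$$
so that $f_1$ is smooth near $x^*$. Finally, put $\delta=\varepsilon^\rho$. In the next three lemmas, everything stated for player 1 holds equally for player 2.

**Lemma 5.2** *For $h_1,h_2\in\mathcal H_\rho$, some neighbourhood of $E$ contains exactly one perturbed equilibrium $z_\varepsilon=(x_\varepsilon,y_\varepsilon)$ for each small $\varepsilon$. It satisfies*
$$|z_\varepsilon-E|=O(\varepsilon+\delta|\log\delta|),\qquad s_j=\delta\gamma_j^{-\rho}(1+o(1))\quad(j\notin K_1).$$

Proof: The variables $\omega$ and $(s_j)_{j\notin K_1}$ are smooth local coordinates at $x^*$. Put $\sigma_j=\varepsilon\phi'(s_j)$, so that $s_j=\delta\sigma_j^{-\rho}$. The first equation in (2) becomes
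$$Ay+\sum_{j\notin K_1}\big(\sigma_je_j+\varepsilon\psi(s_j)L_j'\big)-\varepsilon f_1'(x)=0\quad\text{in }X. \tag{8}$$
Regard the left sides of (8) and of its counterpart as a function of $(\omega,\tilde\omega,\sigma,\tilde\sigma)$, on a small fixed closed ball $U$ centred at $(0,0,\gamma,\tilde\gamma)$. By (7), this function is within $O(\varepsilon+\delta|\log\delta|)$, in the $C^1$ norm, of the affine map
$$\Big(A(y^*+\tilde\omega)+\sum_{j\notin K_1}\sigma_je_j,\ \ B(x^*+\omega)+\sum_{l\notin K_2}\tilde\sigma_le_l\Big).$$
This map vanishes at the centre of $U$. Its linear part is invertible: for a vector in the kernel, testing against $W_1$ and $W_2$ gives $\omega=\tilde\omega=0$ by regularity, and then $\sigma=\tilde\sigma=0$. By the contraction principle, there is exactly one solution in $U$ for small $\varepsilon$. Its distance from the centre is $O(\varepsilon+\delta|\log\delta|)$, which gives both estimates.

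It remains to see that every perturbed equilibrium near $E$ corresponds to a point of $U$. Test (8) against $e_j-e_i$ with $i\in K_1$, and use (7). This gives
$$|\sigma_j-\gamma_j|\le\theta\Big(1+\sum_{l\notin K_1}\sigma_l\Big),$$
where $\theta$ is as small as we wish once the neighbourhood and $\varepsilon$ are small. Hence $\sigma$ is close to $\gamma$. QED

By (6) and Lemma 5.2, at $z_\varepsilon$ we have
$$P_1=f_1''(x_\varepsilon)+\sum_{j\notin K_1}\Gamma_jN_jN_j^T,\qquad N_j\cdot\xi=\xi_j-s_jL_j'\cdot\xi, \tag{9}$$
where each $\varepsilon\delta\,\Gamma_j$ has a positive finite limit. Let $\Pi_1:\mathbb R^{k-1}\to X$ send $\zeta$ to the unique vector $\zeta+\sum t_ju^j$ orthogonal to all the $N_j$. As $\varepsilon\to0$, it tends to the inclusion of $W_1$. The matrix
$$\hat P_1=\Pi_1^TP_1\Pi_1=\Pi_1^Tf_1''(x_\varepsilon)\Pi_1$$
converges, and its limit is positive definite because $P_1\ge\kappa I$.

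**Lemma 5.3** *At $z_\varepsilon$,*
$$Q_1=\Pi_1\hat P_1^{-1}\Pi_1^T+O(\varepsilon\delta). \tag{10}$$
*There is also a constant $C$ such that, for small $\varepsilon$, all $\xi\in X$ and all $j\notin K_1$,*
$$|\xi_j|\le C\big(\delta+\sqrt{\varepsilon\delta}\big)\sqrt{\xi\cdot P_1\xi}. \tag{11}$$

Proof: Write the quadratic form $P_1$ in the coordinates $\xi=\Pi_1\zeta+\sum t_ju^j$. Its $\zeta\zeta$ block is $\hat P_1$, and its off-diagonal blocks are bounded. Its $tt$ block is bounded below by a positive multiple of $(\varepsilon\delta)^{-1}I$. The same is then true of the Schur complement of $\hat P_1$, and block inversion gives (10).

Since $f_1''$ is bounded near $x^*$ and $P_1\ge\kappa I$, (9) implies $\Gamma_j(N_j\cdot\xi)^2\le C'\,\xi\cdot P_1\xi$. Together with $\xi_j=N_j\cdot\xi+O(\delta|\xi|)$, this gives (11). QED

The last lemma allows us to prescribe the cost near the equilibrium.

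**Lemma 5.4** *Let $F$ be a polynomial with $F''(x^*)$ positive definite on $W_1$. Let $L_j$, $j\notin K_1$, be affine and positive on $S_n$. There is $h_1\in\mathcal H_\rho$, with these $L_j$ and with polynomial $w$, such that $f_1''(p)=F''(p)+O(|p-x^*|^3)$.*

Proof: Put $L_i=1$ for $i\in K_1$. Let $w_0$ be the Taylor polynomial of degree four at $x^*$ of $F+\sum_{i\in K_1}\phi(p_i)$, and let $w=w_0+C|p-x^*|^6$ with $C\ge0$. Then $f_1''$ has the stated form, and it remains to obtain $h_1''\ge\kappa I$.

First take $C=0$. The form $\xi\cdot F''(x^*)\xi+C_0\sum_{j\notin K_1}\xi_j^2$ is positive definite on $X$ for large $C_0$. As $p\to x^*$, the coefficients in (6) with $j\notin K_1$ tend to infinity, while $s_j\to0$. Hence $h_1''$ is uniformly positive definite at the interior points of some ball about $x^*$. Increasing $C$ preserves this.

Outside that ball, the Hessian of $|p-x^*|^6$ is uniformly positive definite, $w_0''$ is bounded, and the remaining terms are convex. So a large $C$ suffices. QED

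**Proof of Theorem 5.1:** Existence, uniqueness and convergence are contained in Lemma 5.2.

*Stability for $k\ge3$.* Put $\|\xi\|_1^2=\xi\cdot P_1\xi$ and $\|\eta\|_2^2=\eta\cdot P_2\eta$. Along (3),
$$\frac12\frac{\mathrm d}{\mathrm dt}\big(c\|\xi\|_1^2+\|\eta\|_2^2\big)=\varepsilon^{-1}d(\xi,\eta)-c\|\xi\|_1^2-\|\eta\|_2^2 .$$
So it is enough to show that $|d(\xi,\eta)|\le o(\varepsilon)\|\xi\|_1\|\eta\|_2$. Let $\tau=\delta+\sqrt{\varepsilon\delta}$.

Under (Z0), each term of $d$ in our coordinates contains the coordinate of an unused strategy. By (11), $|d|\le O(\tau)\|\xi\|_1\|\eta\|_2$, and $\tau=o(\varepsilon)$ when $\rho>1$. Under (Z1), each term contains such a coordinate for both players. The factor improves to $O(\tau^2)$, which is $o(\varepsilon)$ when $\rho>1/2$. Under (Z2), $d=0$.

*Stability for $k\le2$.* Assume (Z0). Suppose that, along a sequence $\varepsilon\to0$, (4) has solutions with $\operatorname{Re}\mu\ge\varepsilon$ and $|\xi|^2+|\eta|^2=1$. By (10), $Q_1AQ_2B$ converges to a matrix of rank at most $k-1$. We may therefore assume that $(\mu,\xi,\eta)\to(\mu_0,\xi_0,\eta_0)$.

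If $\mu_0\ne0$, then $k=2$, and $\mu_0^2$ is the simple eigenvalue $-\lim c/(\hat P_1\hat P_2)<0$ of the limit matrix. A simple real eigenvalue stays real under small real perturbations. So eventually $\mu^2<0$, contradicting $\operatorname{Re}\mu>0$.

If $\mu_0=0$, then (4) and (9) give
$$A\eta=\mu f_1''(x_\varepsilon)\xi+\sum_{j\notin K_1}\mu\Gamma_j(N_j\cdot\xi)N_j .$$
The $N_j$ have linearly independent limits, so their coefficients in this sum are bounded. But $|\mu|\Gamma_j\ge\varepsilon\Gamma_j\to\infty$. Hence $N_j\cdot\xi\to0$, and $\xi_0$ lies in the complexification of $W_1$. Applying $\Pi_1^T$ and taking limits gives $a(W_1,\eta_0)=0$. In the same way, $\eta_0$ lies in the complexification of $W_2$ and $b(\xi_0,W_2)=0$. Regularity forces $\xi_0=\eta_0=0$, a contradiction.

*Instability when (Z0) fails.* Here $k\ge2$, and neither $a$ nor $b$ vanishes on $W_1\times W_2$. Lemmas 3.1 and 3.2 give positive definite forms on $W_1$ and $W_2$ for which the restriction of (4) has a nonzero solution with $\mu>0$. By Lemma 5.4, with all $L_j=1$, we can make these forms the limits of $\hat P_1$ and $\hat P_2$. By (10), $Q_1AQ_2B$ then converges to a matrix with a positive eigenvalue. So $z_\varepsilon$ is linearly unstable for all small $\varepsilon$.

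*Instability when (Z0) holds.* Let $\nu=1$ if (Z1) fails, and let $\nu=2$ if (Z1) holds but (Z2) fails. By the table, the remaining cases have
$$k\ge3,\qquad \nu\rho\le1 .$$
In particular, $\delta^\nu\ge\varepsilon$ for $\varepsilon<1$. Both $\varepsilon\delta$ and, by Lemma 5.2, $|z_\varepsilon-E|^3$ are $o(\delta^\nu)$. The constant $c$ is determined by (Z0).

We choose indices, a nonzero vector $\tilde\ell\in\mathbb R^{k-1}$, and numbers $\alpha$ and $\beta\ne0$, as follows.

- If $\nu=1$, we may assume, exchanging the players at the outset if necessary, that $d$ does not vanish on $X\times W_2$. Choose $j\notin K_1$ such that $d(u^j,\tilde\omega)=\tilde\ell\cdot\tilde\omega$ with $\tilde\ell\ne0$. Put $\alpha=0$ and $\beta=\gamma_j^{-\rho}$.
- If $\nu=2$, choose $j\notin K_1$ and $l\notin K_2$ with $d(u^j,\tilde u^l)\ne0$, and take any $\tilde\ell\ne0$. Put $\alpha=(\gamma_j\tilde\gamma_l)^{-\rho}a(u^j,\tilde u^l)$ and $\beta=(\gamma_j\tilde\gamma_l)^{-\rho}d(u^j,\tilde u^l)$.

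Since $k\ge3$, there is $\ell\in\mathbb R^{k-1}$ orthogonal to $\tilde\ell$ with $|\beta||\ell||\tilde\ell|=8c$. Define
$$S=\Big(\frac\beta{2c}-\alpha\Big)(\tilde\ell\ell^T+\ell\tilde\ell^T),\qquad R=\frac\beta{2c}(\tilde\ell\ell^T-\ell\tilde\ell^T).$$
The matrix $S$ is symmetric. The matrix $R$ is skew symmetric and has the eigenvalues $\pm4\mathrm i$.

Take $L_j=\Lambda+\ell\cdot\omega$. If $\nu=2$, also take $\tilde L_l=\Lambda+\tilde\ell\cdot\tilde\omega$. Here $\Lambda$ is large enough to make these functions positive on the simplices. All other functions $L$ and $\tilde L$ equal one. Obtain $h_1,h_2$ from Lemma 5.4 with
$$F_1=\tfrac12|\omega|^2-\tfrac12\Big(\frac{\gamma_j^\rho\,p_j}{\Lambda}\Big)^{\nu}\,\omega\cdot S\omega,\qquad F_2=\tfrac c2|\tilde\omega|^2 .$$

We now compute the linearisation. We have
$$\Pi_1\zeta=\zeta+s_j(\ell\cdot\zeta)u^j .$$
If $\nu=1$, then $\Pi_2$ is the inclusion. If $\nu=2$, then $\Pi_2\zeta=\zeta+\tilde s_l(\tilde\ell\cdot\zeta)\tilde u^l$. Put $\hat A=\Pi_1^TA\Pi_2$ and $\hat B=\Pi_2^TB\Pi_1$. The choice of $u^j$ and $\tilde u^l$, the vanishing properties of $d$, and Lemma 5.2 give in both cases
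$$\hat A=I+\delta^\nu\alpha\,\ell\tilde\ell^T+o(\delta^\nu),\qquad \hat B=-c\hat A^T+\delta^\nu\beta\,\tilde\ell\ell^T+o(\delta^\nu). \tag{12}$$

At $x_\varepsilon$ we have $\gamma_j^\rho p_j/\Lambda=\delta(1+o(1))$ and $\omega\to0$. The $j$th coordinate of $\Pi_1\zeta$ is $O(\delta|\zeta|)$. So the terms of $\Pi_1^TF_1''\Pi_1$ that involve a derivative with respect to $p_j$ are $O(\delta^\nu|\omega|)=o(\delta^\nu)$. The remainder in Lemma 5.4 is also $o(\delta^\nu)$. Therefore
$$\hat P_1=I-\delta^\nu S+o(\delta^\nu),\qquad \hat P_2=cI+o(\delta^\nu). \tag{13}$$
From (12) and (13), $\hat A\hat P_2^{-1}\hat B=-I+\delta^\nu(S+R)+o(\delta^\nu)$. Multiplication by $\hat P_1^{-1}$ cancels $S$:
$$\hat P_1^{-1}\hat A\hat P_2^{-1}\hat B=-I+\delta^\nu R+o(\delta^\nu).$$

Use the basis of $X$ formed by the columns of $\Pi_1$ and the vectors $u^i$, $i\notin K_1$. By (10), in this basis
$$Q_1AQ_2B=\begin{pmatrix}-I+\delta^\nu R+o(\delta^\nu)&O(1)\\ o(\delta^\nu)&o(1)\end{pmatrix}.$$
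Dividing each of the first $k-1$ columns of the determinant by $\delta^\nu$, we obtain
$$\delta^{-\nu(k-1)}\det\big((-1+\delta^\nu\lambda)I-Q_1AQ_2B\big)\longrightarrow(-1)^{n-k}\det(\lambda I-R),$$
locally uniformly in $\lambda\in\mathbb C$. By Hurwitz's theorem, $Q_1AQ_2B$ has an eigenvalue $-1+\delta^\nu(4\mathrm i+o(1))$. One of its square roots is
$$\mu=\mathrm i+\delta^\nu(2+o(1)).$$
Since $\delta^\nu\ge\varepsilon$, we have $\operatorname{Re}\mu>\varepsilon$ for all small $\varepsilon$. QED

Taking $\rho=1/2$ gives the strong form of the converse.

**Corollary 5.5** *Let $E$ be a regular equilibrium in which each player uses at least three strategies. If the whole game is not rescaled zero sum, there are control costs, given by rational functions, and a neighbourhood of $E$ with the following property. For every small $\varepsilon>0$, the neighbourhood contains exactly one perturbed equilibrium, and this equilibrium is linearly unstable.*

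As an example, add a strictly dominated strategy to Rock–Scissors–Paper:
$$A=B=\begin{pmatrix}0&-1&1&2\\1&0&-1&2\\-1&1&0&2\\-2&-2&-2&t\end{pmatrix},\qquad |t|<2 .$$
In the only Nash equilibrium both players use $(\frac13,\frac13,\frac13,0)$, and $a+b=2t\,\xi_4\eta_4$. For $t=0$, all the dynamics (1) are globally stable. For $t\ne0$, (Z1) holds and (Z2) fails, so local stability for small noise survives for all costs in $\mathcal H_\rho$ with $\rho>1/2$. But for some costs in $\mathcal H_{1/2}$, the only rest point is unstable at every small noise level. By the centre stable manifold theorem, almost every orbit then fails to converge.

Corollary 5.5 is false with two in place of three. In any $2\times m$ game, $x\mapsto p(q(x))$ maps the interval $S_2$ into its interior. At its first fixed point the derivative, which is the scalar $Q_1AQ_2B/\varepsilon^2$, is at most one. So for all costs and all $\varepsilon$, some rest point is not linearly unstable. Now take
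$$A=\begin{pmatrix}1&-1&0\\-1&1&0\end{pmatrix},\qquad B^T=\begin{pmatrix}-1&1&0\\1&-1&-2\end{pmatrix}.$$
This is matching pennies with a strictly dominated third column, and it is not rescaled zero sum. Its unique equilibrium is regular with $k=2$, and all rest points approach it as $\varepsilon\to0$.

## 6 Relation to Other Results

The Lyapunov function in Theorem 3.3, and the idea of choosing Hessians to produce a positive eigenvalue, are due to Hofbauer and Hopkins (2005), the former building on Hofbauer (2000). Their Assumption A requires the rows of $Q_i/\varepsilon$ that belong to unused strategies to vanish in the limit. For the costs in the last part of the proof of Theorem 5.1, (10) shows that row $j$ of $Q_1$ has exact order $\varepsilon^\rho\ge\varepsilon$. Assumption A therefore fails even for some rational costs.

So and Ma (2025) study stability under all regularisers in $N$-player games. Their convergence analysis for partially mixed equilibria uses "linearly steep" regularisers, under which inferior strategies have probability $o(\varepsilon)$. This is the order of mistakes in the column $\rho>1$ of Theorem 5.1. The other two columns show that the reduction to the support can fail as soon as mistakes have order $\varepsilon$. Swenson and Poor (2019) analyse boundary equilibria under smooth fictitious play in potential games with two actions per player. Theorem 4.4 is similar in spirit to Sandholm (2007), who stabilises mixed equilibria by a suitable choice of purification.

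Weighted monotonicity is a known sufficient condition for the convergence of smoothed learning; see Hussain, Belardinelli and Piliouras (2023) for Q-learning. Part (i) of Theorem 3.3 is an argument of this kind, and Wang (2026) gives spectral thresholds for the logit rule in particular. Theorem 3.3 adds that, for two players and the whole class $h_i''\ge I$, the best weight gives the exact threshold in each game. This resembles the exactness of scaled norm bounds for a small number of uncertain blocks in robust control (Doyle, 1982).

Two ingredients of Section 5 also have precedents. Bergin and Lipman (1996) showed that state dependent mistakes can change the predictions of evolutionary models. The destabilisation of equal frequencies by a small skew symmetric force is classical in mechanics (Merkin, 1997).

## 7 Conclusions

The zero sum characterisation of stability under all perturbed best response dynamics does not need full support. Trivial games aside, it holds at every quasi-strict equilibrium in the sense of Theorem 4.3, and it is a condition on the whole game. For regular equilibria and costs of power type, the size of the support and the order of mistakes determine exactly how much of the payoff table matters.

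These results concern deterministic control costs. As Hofbauer and Sandholm (2002) showed, such costs generate more choice rules than random payoff shocks do, and we do not claim that the destabilising costs above have a random utility representation. The instability results are also local, and say nothing about the size of the resulting oscillations. They do show that deleting unused strategies before a stability analysis, even strictly dominated ones, relies on an assumption about how players make mistakes.

## References

Bergin, J., Lipman, B.L., 1996. Evolution with state-dependent mutations. *Econometrica* **64**, 943–956.

Doyle, J., 1982. Analysis of feedback systems with structured uncertainties. *IEE Proceedings D* **129**, 242–250.

Ellison, G., Fudenberg, D., 2000. Learning purified mixed equilibria. *J. Econom. Theory* **90**, 84–115.

Harsanyi, J., 1973. Oddness of the number of equilibrium points: a new proof. *Int. J. Game Theory* **2**, 235–250.

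Hofbauer, J., 2000. From Nash and Brown to Maynard Smith: equilibria, dynamics and ESS. *Selection* **1**, 81–88.

Hofbauer, J., Hopkins, E., 2005. Learning in perturbed asymmetric games. *Games Econom. Behav.* **52**, 133–152. Results are numbered as in the version of May 2004.

Hofbauer, J., Sandholm, W.H., 2002. On the global convergence of stochastic fictitious play. *Econometrica* **70**, 2265–2294.

Hofbauer, J., Sigmund, K., 1998. *Evolutionary Games and Population Dynamics.* Cambridge University Press, Cambridge, UK.

Hussain, A.A., Belardinelli, F., Piliouras, G., 2023. Asymptotic convergence and performance of multi-agent Q-learning dynamics. arXiv:2301.09619.

Merkin, D.R., 1997. *Introduction to the Theory of Stability.* Springer, New York.

Sandholm, W.H., 2007. Evolution in Bayesian games II: stability of purified equilibria. *J. Econom. Theory* **136**, 641–667.

So, G., Ma, Y.-A., 2025. Learnable mixed Nash equilibria are collectively rational. arXiv:2510.14907.

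Swenson, B., Poor, H.V., 2019. Smooth fictitious play in $N\times2$ potential games. arXiv:1912.00251.

Wang, T., 2026. Sharp spectral thresholds for logit fixed points. arXiv:2605.15651.

Yuan, Y., 1990. On a subproblem of trust region algorithms for constrained optimization. *Math. Programming* **47**, 53–63.
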